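# Universality of Least Squares and a Sharp Dimension Threshold for Multi-Environment Jackknife+

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the coverage frontier $a/\alpha+2b/\delta\le 1$ of multi-environment jackknife+ [6] still binds if the environments are independent and the learner is ordinary least squares. First, pooled least squares is universal. In a correctly specified random-coefficient linear model with well-conditioned covariates, it reproduces to any accuracy the joint law of the held-out predictions that an arbitrary symmetric learner makes from all subsets of the environments. Second, we locate the dimension at which this affects jackknife+. With $m$ training environments, $d$ features and $a<\alpha$, the worst-case failure probability of least squares tends to $b$ when $d=o(\sqrt m)$. This needs no stability assumption, moment assumption or inflation of the interval. When $d/\sqrt m\to\infty$, it tends to the black-box value $\min\{1,2\alpha b/(\alpha-a)\}$, even with arbitrarily large i.i.d. samples from each environment. We also show that ordinary jackknife+ attains its tournament bound exactly on i.i.d. data at every sample size, which removes the gap in the lower bound of Barber et al. [2]. Finally, the same square-root threshold, now in the number of folds, decides whether least squares incurs the factor two of CV+ on ordinary i.i.d. data.

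## 1 Introduction and problem statement

In the prediction problem of Duchi et al. [5], data arrive in $m$ environments, and an interval must cover a $1-\alpha$ fraction of one further environment with probability $1-\delta$. The jackknife+ rule for this problem has two trimming levels, $a$ within environments and $b$ across them. The paper [6] computed its worst case exactly and obtained the limiting budget $a/\alpha+2b/\delta\le1$. A fixed predictor would need only $a\le\alpha$ and $b\le\delta$, so the budget can lengthen intervals considerably.

A user needs to know whether that worst case can occur. The extremal example in [6] uses a random ordering of a fixed list of environments, deterministic observations, and a learner built from a lookup table. A typical application has independent environments, i.i.d. observations within each, and a pooled least-squares or ridge fit. Duchi et al. attributed the difficulty partly to the arbitrariness of their sampling model, and [6] leaves open whether more structured models allow shorter intervals. The ordinary factor two raises the same question, since the example in [2] also uses a learner designed for the purpose.

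We show that these restrictions remove the budget when the number of features is small compared with the square root of the number of environments. When it is large compared with that square root, they remove none of it.

- **Universality of least squares.** Theorem 3.1 simulates every symmetric learner by least squares in a hierarchical linear model, simultaneously for all training subsets. Any counterexample that is expressed through held-out predictions and survives small perturbations is therefore a counterexample for least squares.

- **A sharp dimension threshold.** By Theorem 3.3, the limiting validity region for $a<\alpha$ is the rectangle $b\le\delta$ when $d=o(\sqrt m)$. It is the triangle of [6] when $d/\sqrt m\to\infty$. The total number of observations plays no role.

- **Few environments.** Theorem 3.4 gives the exact i.i.d. worst case of ordinary jackknife+ for every $m$. It also shows that, without an inner correction, least squares can fail with probability arbitrarily close to one as soon as a single candidate is trimmed.

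- **Ordinary cross-validation.** Theorem 6.1 proves the corresponding threshold for CV+ on i.i.d. observations.

**Proof architecture.** For the upper bound, Cramer's rule turns each comparison of two residuals into a polynomial threshold function of degree $2d$ in the choice of training environments. Such functions are insensitive when $d=o(\sqrt m)$. We deduce that one ranking of all observations explains most leave-two-out comparisons, and an incidence count then limits the number of failing environments. For the lower bounds, we give each environment a scalar label so that the pooled coefficient is a rational function of the average label. Any $d$ points on the resulting curve are linearly independent, so a test covariate can read off any prescribed function at $d$ values of that average. Generic labels give universality. Bounded integer labels have only about $\sqrt m$ likely averages, which gives the threshold.

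## 2 Setup and model classes

### 2.1 Blocks and the endpoint rule

Let $m\ge2$ and $N=m+1$. Block $Z_i$ consists of $n$ *rows* $(X^i_j,Y^i_j)$, with covariates in a standard Borel space and real responses. Block $N$ is the test block. Unless stated otherwise the blocks are i.i.d., with arbitrary dependence among the rows of a block.

A learner is a measurable rule that is symmetric in its training blocks. Write $\widehat f_T$ for its fit to the blocks indexed by $T$, and put $\widehat f_{-k}=\widehat f_{[m]\setminus\{k\}}$. For $\alpha,a,b\in(0,1)$, we use the ranks of [6]:
$$F=\lfloor\alpha n\rfloor+1,\qquad t=\lfloor a(n+1)\rfloor,\qquad \ell=\lfloor bN\rfloor .$$

Let $S_k$ be the $t$th largest absolute residual of $\widehat f_{-k}$ on block $k$. *Candidate* $k$ is the interval $\widehat f_{-k}(x)\pm S_k$. The endpoint rule runs from the $\ell$th smallest lower candidate endpoint to the $\ell$th largest upper one. It returns $\mathbb R$ if $t=0$ or $\ell=0$. The rule *fails* if it misses at least $F$ test responses. A missed response lies in at most $\ell-1$ candidates. Ordinary jackknife+ is the case $n=t=F=1$.

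For exchangeable blocks, $1\le t\le F$ and $\ell\ge1$, Theorem 3.1 of [6] gives
$$\mathbb P(\text{failure})\le\frac1N\left(2\left\lfloor\frac{F(\ell-1)}{F-t+1}\right\rfloor+1\right).\tag{2.1}$$
Since $F>\alpha n$ and $t-1<an$, it follows for $a<\alpha$ and all $m,n$ that
$$F-t+1>(\alpha-a)n,\qquad \mathbb P(\text{failure})\le\min\Big\{1,\frac{2\alpha b}{\alpha-a}\Big\}.\tag{2.2}$$

### 2.2 Least squares and linear models

For covariates in $\mathbb R^d$, *least squares* means $\widehat f_T(x)=x^\top\widehat\theta_T$, where $\widehat\theta_T$ is the minimum-norm minimizer of
$$\sum_{k\in T}\sum_{j\le n}\big(Y^k_j-\theta^\top X^k_j\big)^2+\lambda\|\theta\|^2 .$$
All results hold for ordinary least squares ($\lambda=0$) and for every fixed $\lambda>0$.

A *linear environment* is a law $Q$ under which $X$ is centered and finitely supported, and
$$I\preceq \operatorname{Cov}_Q(X)\preceq2I,\qquad Y=X^\top\beta_Q+\sigma\zeta ,$$
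with $\zeta$ standard normal and independent of $X$. In a *linear model*, $Q_1,\dots,Q_N$ are drawn i.i.d. from finitely many linear environments with a common $\sigma>0$. Given these draws, the rows are independent, and those of block $i$ have law $Q_i$.

Let $\Gamma^{\rm iid}_{m,d}$ be the supremum of the failure probability of least squares over all $n$ and all laws of i.i.d. blocks in dimension $d$. Let $\Gamma^{\rm lin}_{m,d}\le\Gamma^{\rm iid}_{m,d}$ be the supremum restricted to linear models.

### 2.3 Held-out profiles

Let $\nu_i$ be the empirical distribution, over the rows $j$ of block $i$, of
$$\Big(Y^i_j,\ \big(\widehat f_T(X^i_j)\big)_{\varnothing\ne T\subseteq[N]\setminus\{i\}}\Big).$$
We call $\nu=(\nu_1,\dots,\nu_N)$ the *profile* and give profiles the product of the weak topologies. Together with $n$, the profile determines the realized coverage of the endpoint rule, of the minmax and split rules of [5], and of hierarchical jackknife+ [10].

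**Problem 2.1.** Which laws of profiles can least squares produce? For which growth rates of $d$ is the bound (2.2) asymptotically attained by least squares, and for which does the failure probability return to $b$?

## 3 Universality and the dimension threshold

The first theorem says that least squares places no restriction on the profile, up to closure.

**Theorem 3.1 (Universality).** *Fix $m\ge2$. Let $\nu$ be the profile of any symmetric learner on i.i.d. blocks of any size and law. There is a sequence of linear models, with block sizes tending to infinity, whose least-squares profiles converge in distribution to $\nu$.*

**Corollary 3.2 (Transfer of lower bounds).** *For every open set $\mathcal O$ of profiles, the supremum of $\mathbb P(\nu\in\mathcal O)$ over all learners and all i.i.d. blocks equals its supremum over least squares in linear models.*

*Proof.* One inequality holds by inclusion. The other follows from Theorem 3.1 and the portmanteau theorem. $\square$

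As an illustration, take $Y=0$ and the learner $\widehat f_T\equiv\mathbf 1\{|T|=m\}$, a standard artificial counterexample [2]. Theorem 3.1 gives a linear model in which, with probability near one, least squares has almost zero leave-one-environment-out error on almost all rows. The fit to all $m$ environments nevertheless errs by about one on almost all test rows.

The second theorem identifies the dimension needed to defeat the endpoint rule.

**Theorem 3.3 (Dimension threshold).** *Fix $0<a<\alpha<1$ and $b\in(0,1)$. For all $m\ge2$ and $d\ge1$,*
$$\Gamma^{\rm iid}_{m,d}\le b+\frac{8}{\alpha-a}\left(\frac{d^2}{m-1}\right)^{1/8}.\tag{3.1}$$
*As $m\to\infty$ with $d=d_m$, both $\Gamma^{\rm iid}_{m,d}$ and $\Gamma^{\rm lin}_{m,d}$ converge to*
$$\begin{cases}b,& d/\sqrt m\to0,\\[4pt] \min\Big\{1,\dfrac{2\alpha b}{\alpha-a}\Big\},& d/\sqrt m\to\infty.\end{cases}\tag{3.2}$$

Below the threshold, any fixed $a<\alpha$ together with $b=\delta$ is asymptotically valid, uniformly over all block laws. Above it, asymptotic validity is equivalent to $a/\alpha+2b/\delta\le1$.

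Applications often have few environments, so we also give results for each fixed $m$.

**Theorem 3.4 (Fixed number of environments).** *Let $m\ge2$ and $\ell\ge1$.*

1. *The worst-case miscoverage of ordinary jackknife+ over i.i.d. data and symmetric learners is exactly $\min\{1,(2\ell-1)/N\}$, and it is attained.*
2. *For all $a,\alpha\in(0,1)$, we have $\sup_d\Gamma^{\rm lin}_{m,d}\ge\min\{1,(2\ell-1)/N\}$.*
3. *If $\ell\ge2$ and $(1-a)^m<(1-\alpha)^{m-1}$, then $\sup_d\Gamma^{\rm lin}_{m,d}=1$. This includes the uncorrected choice $a=\alpha$.*

For part 1, the i.i.d. lower bound in [2, Theorem 2] is $2b-6\sqrt{\log m/m}$. At $b=0.1$ that bound is vacuous for $2\le m\le8000$.

## 4 Upper bound

We show that individual residual comparisons rarely change, assemble them into one ranking, and count the labels that can fail.

For a row $w=(x,y)$, write $e_f(w)=|y-f(x)|$. Fix two rows $w,w'$ and $m-1$ pairs of blocks. Let $f_\omega$ be the fit obtained when $\omega\in\{\pm1\}^{m-1}$ selects one block from each pair. A learner has *comparison degree at most $D$* if, for all such choices,
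$$\{\omega: e_{f_\omega}(w)>e_{f_\omega}(w')\}=\{P>0\}$$
for some real polynomial $P$ of degree at most $D$.

**Lemma 4.1 (Degree of least squares).** *Least squares in dimension $d$ has comparison degree at most $2d$.*

*Proof.* Suppose $\lambda>0$. The normal equations have entries affine in $\omega$. Their determinant $\Delta(\omega)$ is positive and has degree at most $d$. By Cramer's rule, $\Delta(\omega)(y-f_\omega(x))$ also has degree at most $d$. Hence
$$\Delta^2\,\big(e_{f_\omega}(w)^2-e_{f_\omega}(w')^2-c\big)$$
has degree at most $2d$ for every constant $c$, and we take $c=0$.

For $\lambda=0$, choose $c>0$ below every positive value of $e_{f_\omega}(w)^2-e_{f_\omega}(w')^2$ on the finite cube. The minimum-norm fit is the limit of ridge fits, so the displayed polynomial for a sufficiently small penalty has the required signs. $\square$

We use the asymptotic Gotsman–Linial bound, due to OpenAI [11]. If $P$ has degree at most $D$ on $\{\pm1\}^r$, with $D\ge1$, and $\omega$ is uniform, then
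$$\sum_{i=1}^r\mathbb P\big(\text{flipping }\omega_i\text{ changes }\mathbf 1\{P(\omega)>0\}\big)\le8D\sqrt r.\tag{4.1}$$
Appendix A contains a proof for completeness.

For the rest of this section the learner has comparison degree at most $D$, and $\eta=8D/\sqrt{m-1}$. Give every row an independent uniform tag. Write $w\succ_fw'$ if $w$ has the larger residual under $f$, with ties decided by the tags. Let $f_{ik}$ be the fit that omits blocks $i$ and $k$ from all $N$ blocks. Given a total order on the $Nn$ rows, call a pair of rows from distinct blocks $i,k$ *discordant* if that order disagrees with $\succ_{f_{ik}}$ on the pair.

**Lemma 4.2 (One ranking explains most comparisons).** *There is a random total order for which the fraction $\chi$ of cross-block pairs that are discordant satisfies $\mathbb E\chi\le4\sqrt\eta$.*

*Proof.* Fix two tagged rows. The event $w\succ_fw'$ is either a strict residual comparison or the complement of one. Draw $m-1$ pairs of i.i.d. blocks and select one block from each pair uniformly. Apply (4.1) conditionally on the pairs, and then use symmetry among the pairs. It follows that replacing one of $m-1$ i.i.d. training blocks by an independent copy changes this event with probability at most $\eta$.

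Let $W$ be a uniformly chosen tagged row of a fresh block, and put $U(f,w)=\mathbb P_W(w\succ_fW)$. For fixed $f$, the variable $U(f,W)$ is uniform on $[0,1]$. For a row $w$ of block $i$, define
$$U_{w,k}=U(f_{ik},w),\qquad \overline U_w=\frac1m\sum_{k\ne i}U_{w,k}.$$
For $k\ne l$, the training sets of $f_{ik}$ and $f_{il}$ differ by one replacement and are independent of block $i$. Thus $\mathbb E|U_{w,k}-U_{w,l}|\le\eta$, and so $\mathbb E|U_{w,k}-\overline U_w|\le\eta$.

Order the rows by $\overline U_w$, breaking ties by index. If $w$ in block $i$ and $w'$ in block $k$ are discordant, then
$$|U_{w,k}-U_{w',i}|\le|U_{w,k}-\overline U_w|+|U_{w',i}-\overline U_{w'}|.$$
Choose the two rows uniformly within their blocks. Given $f_{ik}$, the left side is the distance between two independent uniform variables, so it is at most $\sqrt\eta$ with probability at most $2\sqrt\eta$. By Markov's inequality, the right side exceeds $\sqrt\eta$ with probability at most $2\sqrt\eta$. $\square$

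Say that label $i$ *fails* if the endpoint rule trained on the other $m$ blocks fails on block $i$.

**Lemma 4.3 (Excess failures force discordance).** *Let $1\le t\le F$ and $\ell\ge1$. For any total order, the number $G$ of failing labels satisfies*
$$\frac GN\le\frac\ell N+\frac{2n}{F-t+1}\sqrt\chi .$$

*Proof.* Take an integer $s\in[t,F]$ nearest to $(t+F)/2$, so that
$$(F-s+1)(s-t+1)\ge(F-t+1)^2/4 .$$
The *pivot* of a block is its $s$th highest row in the total order. List the failing labels by decreasing pivot.

Suppose label $i$ is preceded by $h$ labels in this list. At least $F-s+1$ of its missed rows lie at or below its pivot. Fix such a row $w$. It lies in at most $\ell-1$ candidates, so at least $h-\ell+1$ of the preceding labels $k$ give a candidate that misses it.

For each such $k$, at most $t-1$ rows of block $k$ have residual at least $e_{f_{ik}}(w)$ under $f_{ik}$. The $s$ highest rows of block $k$ all lie above $w$ in the total order. Hence at least $s-t+1$ of them are discordant with $w$.

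Each pair is counted only from the later of its two labels. Summing over the list gives
$$\frac{N^2n^2}{2}\,\chi\ \ge\ \frac{(F-t+1)^2}{4}\sum_{h=0}^{G-1}(h-\ell+1)_+\ \ge\ \frac{(F-t+1)^2(G-\ell)_+^2}{8}.\qquad\square$$

*Proof of (3.1).* There is no failure if $t=0$ or $\ell=0$. Otherwise, exchangeability, the last two lemmas and Jensen's inequality give
$$\mathbb P(\text{failure})=\frac{\mathbb EG}{N}\le\frac\ell N+\frac{4n}{F-t+1}\left(\frac{8D}{\sqrt{m-1}}\right)^{1/4}.\tag{4.2}$$
Now substitute $D=2d$ and use (2.2). $\square$

## 5 Matching constructions

### 5.1 Programming least squares

Let $\mathcal V$ be a finite set of *types* with real labels $u_v$. For each type, fix a finite set $\mathcal U_v\subset\mathbb R\setminus\{u_v\}$. Also fix a finitely supported law $\mu_v$ on pairs $(y,h)$, where $y\in\mathbb R$ and $h:\mathcal U_v\to\mathbb R$. The pair specifies a response and the prediction we want as a function of the average training label. For types $v_1,\dots,v_N$, write $\bar u_T=|T|^{-1}\sum_{k\in T}u_{v_k}$.

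**Lemma 5.1 (Realization by least squares).** *Let $d>\max_v|\mathcal U_v|$. There are linear environments $Q_v^\varepsilon$ in dimension $d$, and block sizes $n_\varepsilon\to\infty$ as $\varepsilon\downarrow0$, with the following property.*

*For every assignment $v_1,\dots,v_N$, the least-squares profile of samples from $Q^\varepsilon_{v_1},\dots,Q^\varepsilon_{v_N}$ converges in probability to a nonrandom profile $\nu^0$. Under $\nu_i^0$, the response and the predictions indexed by the sets $T$ with $\bar u_T\in\mathcal U_{v_i}$ have the joint law of*
$$\big(y,(h(\bar u_T))_T\big),\qquad (y,h)\sim\mu_{v_i}.$$

*Proof.* Affine maps commute with averaging, so we may assume that all labels and all sets $\mathcal U_v$ lie in $[0,1]$. Put
$$\Sigma(u)=\operatorname{diag}(1+ru/d)_{r=1}^d,\qquad \phi(u)=\Sigma(u)^{-1}\mathbf 1 .$$
The $r$th coordinate of $\phi(u)$ is $(d/r)/(d/r+u)$. Cauchy matrices are nonsingular, so the vectors $\phi(u)$ at any $d$ distinct points are linearly independent. For each $(y,h)$ in the support of $\mu_v$, we can therefore choose $x=x_v(y,h)\in\mathbb R^d$ with
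$$x^\top\phi(u_v)=y,\qquad x^\top\phi(u)=h(u)\quad(u\in\mathcal U_v).\tag{5.1}$$

Fix $\varepsilon\in(0,1)$ and a large number $\kappa$, common to all types. Under $Q_v^\varepsilon$, with probability $1-\varepsilon$ the covariate is a *probe* $x_v(y,h)/\kappa$, where $(y,h)\sim\mu_v$. With probability $\varepsilon$ it is drawn from a *balancing* law whose mean and second moment are
$$-\frac{1-\varepsilon}{\varepsilon\kappa}\,\mathbb E_{\mu_v}x\qquad\text{and}\qquad \frac1\varepsilon\Big(\Sigma(u_v)-\frac{1-\varepsilon}{\kappa^2}\,\mathbb E_{\mu_v}xx^\top\Big).$$
The implied covariance tends to $\Sigma(u_v)/\varepsilon\succ0$ as $\kappa\to\infty$. For large $\kappa$, a finitely supported balancing law therefore exists. The mixture is centered and has covariance exactly $\Sigma(u_v)$. Set
$$Y=\kappa X^\top\phi(u_v)+\varepsilon\zeta .$$
This is a linear environment, and $\mathbb E[XY]=\kappa\mathbf 1$ for every type.

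Since $\Sigma$ is affine in $u$, the law of large numbers gives, as $n\to\infty$,
$$\widehat\theta_T\longrightarrow\Big(\sum_{k\in T}\Sigma(u_{v_k})\Big)^{-1}|T|\,\kappa\mathbf 1=\kappa\,\phi(\bar u_T)\qquad\text{almost surely.}$$
Hence $\nu_i$ converges to a mixture. Its component of mass $1-\varepsilon$ is the law of
$$\big(y+\varepsilon\zeta,\ (x^\top\phi(\bar u_T))_T\big),$$
which does not involve $\kappa$. Let $\varepsilon\downarrow0$ and apply (5.1). There are finitely many assignments of types, so one sufficiently fast sequence $n_\varepsilon$ serves all of them. $\square$

Rescaling the labels into a shorter interval shows that the constant $2$ in the covariance bound may be replaced by any constant above one.

*Proof of Theorem 3.1.* We first approximate the learner by one with finitely many block types, and then encode sets of types by their average label.

Let the given blocks have size $n_0$, and attach an independent uniform tag to each block. Choose a refining sequence of finite partitions that generates the Borel $\sigma$-field of tagged blocks. At a given stage, let $\mathcal V$ be the set of cells and $V_i$ the cell of block $i$. The partitions separate points and the tags are almost surely distinct. Thus the probability that $V_1,\dots,V_N$ are distinct tends to one.

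For $i\notin T$ and $j\le n_0$, define
$$y_j(V_i)=\tan\mathbb E[\arctan Y^i_j\mid V_i],$$
$$g_j(V_i;V_T)=\tan\mathbb E\big[\arctan\widehat f_T(X^i_j)\mid V_i,(V_k)_{k\in T}\big].$$
By exchangeability and symmetry of the learner, these are fixed functions of $V_i$ and the multiset $V_T$. Set them to zero on configurations of probability zero. By martingale convergence they tend almost surely to $Y_j^i$ and $\widehat f_T(X_j^i)$. The profile formed from them therefore tends almost surely to $\nu$.

At a fixed stage, choose labels $u_v$ linearly independent over $\mathbb Q$. Distinct nonempty subsets $B\subseteq\mathcal V$ then have distinct average labels $u(B)$. Let
$$\mathcal U_v=\{u(B):\ \varnothing\ne B\subseteq\mathcal V\setminus\{v\},\ |B|\le m\}.$$
This set does not contain $u_v$. Let $\mu_v$ be the law of $(y_j(v),h_{v,j})$ for uniform $j\le n_0$, where $h_{v,j}(u(B))=g_j(v;B)$.

Apply Lemma 5.1 and use the i.i.d. environments $Q^\varepsilon_{V_1},\dots,Q^\varepsilon_{V_N}$. Whenever the types are distinct, $\nu^0$ is exactly the approximating profile above. Convergence in distribution on the space of profiles is metrizable, so a diagonal choice of the stage and of $\varepsilon$ completes the proof. $\square$

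### 5.2 A certificate for failure

In a profile, write $y$ for the response coordinate and $f_{-k}$ for the coordinate indexed by $[m]\setminus\{k\}$. Let $\mathcal O(a)$ be the set of profiles for which there are numbers $\rho_1,\dots,\rho_m$ with
$$\nu_k\{|y-f_{-k}|\ge\rho_k\}<a\quad(k\le m),\tag{5.2}$$
$$\nu_N\{y<f_{-k}-\rho_k\text{ for all but at most }\ell-1\text{ indices }k\}>\alpha .\tag{5.3}$$

**Lemma 5.2 (Failure survives approximation).** *Let $\ell\ge1$. If a sequence of profiles with block sizes tending to infinity converges in distribution to $\nu$, then*
$$\liminf\mathbb P(\text{failure})\ge\mathbb P(\nu\in\mathcal O(a)).$$

*Proof.* The set in (5.2) is closed and the set in (5.3) is open. Hence $\mathcal O(a')$ is open for every $a'$.

Suppose $a'<a$, $n\ge1/(a-a')$, and the realized profile lies in $\mathcal O(a')$. Fewer than $a'n<t$ residuals of block $k$ reach $\rho_k$, so $S_k<\rho_k$. Every row counted in (5.3) then lies below the lower endpoint of the interval, and the rule fails. Apply the portmanteau theorem and let $a'\uparrow a$. $\square$

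### 5.3 Attaining the threshold

*Proof of (3.2).* The upper limits are (3.1) and (2.2). It remains to bound $\Gamma^{\rm lin}_{m,d}$ from below.

*The value $b$.* Fix $0<g<b$. Let $X$ have independent fair sign coordinates. Let $\beta=\pm e_1$ with probability $g/2$ each, and $\beta=0$ otherwise. With probability tending to one as $m\to\infty$, fewer than $\ell$ training environments have $\beta\ne0$, and every leave-one-out average of the coefficients has norm below $1/8$.

On this event, let $n\to\infty$ and then $\sigma\to0$. All candidates with $\beta_k=0$ lie in $(-1/2,1/2)$, and so does the interval. A test environment with $\beta\neq0$ has $|Y|$ near one and fails. Thus $\liminf\Gamma^{\rm lin}_{m,d}\ge g$ in every dimension.

*The value above the threshold.* Suppose $d/\sqrt m\to\infty$, and fix $0<g<\min\{1,2\alpha b/(\alpha-a)\}$. Choose an even integer $p$, an integer $1\le s\le p$, and $\alpha'\in(\alpha,1)$ such that
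$$\alpha'\Big(1-\frac sp\Big)<a,\qquad g\,\frac sp\,\frac{p+1}{2p}<b.\tag{5.4}$$
This is possible with $p$ large and $s/p$ slightly above $1-a/\alpha$.

A type has three independent components: a label $u$ uniform on $\{0,\dots,p^2-1\}$, a color $c$ uniform on $\{0,\dots,p-1\}$, and an indicator of being *active*, which has probability $g$. The label sum for the fit $\widehat f_{-k}$ is
$$K_k=K-u_k,\qquad K=u_1+\dots+u_m .$$

Let $\mathcal K$ consist of the integers within distance $\min\{(d-2)/2,(m-1)/4\}$ of $(m-1)(p^2-1)/2$. Then $|\mathcal K|<d$. By Chebyshev's inequality, all $K_k$ lie in $\mathcal K$ with probability tending to one. Take $\mathcal U_v=\mathcal K/(m-1)$. Its points are within $1/4$ of a half-integer, so it contains no label.

We write the functions $h$ in terms of the sum $z\in\mathcal K$. Let $z\bmod p^2=p\,\xi_1(z)+\xi_2(z)$ be the expansion in base $p$. For $0\le j<p$, put
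$$\Lambda(c,z)=1+\big((c+\xi_1(z))\bmod p\big),$$
$$h_{c,j}(z)=\begin{cases}\Lambda(c,z),&(j+\xi_2(z))\bmod p<s,\\ p+1,&\text{otherwise.}\end{cases}$$
Every $\mu_v$ has $y=0$. For an inactive type, $h\equiv0$. For an active type, $\mu_v$ puts mass $\alpha'/p$ on each $h_{c,j}$ and the remaining mass on $h\equiv0$.

We verify the certificate for the profile $\nu^0$ of Lemma 5.1 when all $K_k\in\mathcal K$. Take $\rho_k=1/2$ for inactive $k$, and $\rho_k=\Lambda(c_k,K_k)+1/2$ for active $k$. The mass in (5.2) is at most $\alpha'(1-s/p)<a$.

Suppose the test type is active. The inequality $0<h_{c_N,j}(K_k)-\rho_k$ holds unless
$$k\text{ is active},\qquad (j+\xi_2(K_k))\bmod p<s,\qquad \Lambda(c_N,K_k)\le\Lambda(c_k,K_k).\tag{5.5}$$
For fixed values of $K\bmod p^2$, $c_N$ and $j$, condition (5.5) describes a set of types for block $k$. Under the type law, $\xi_1$, $\xi_2$ and the color are independent and uniform. This set therefore has probability $g(s/p)(p+1)/(2p)<b$.

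There are only finitely many such sets, independently of $m$, so the law of large numbers applies to all of them at once. With probability tending to one, at most $\ell-1$ indices satisfy (5.5) for each $j$. The mass in (5.3) is then at least $\alpha'>\alpha$. Lemma 5.2 gives $\liminf\Gamma^{\rm lin}_{m,d}\ge g$, as required. $\square$

### 5.4 Exact constructions for fixed $m$

The previous construction balances the comparisons only approximately. The next one makes them exactly balanced on almost every sample.

*Proof of Theorem 3.4, parts 1 and 2.* The upper bound in part 1 is (2.1) with $t=F=1$. For the lower bound, let $X$ be uniform on $[0,1]$, let $Y=0$, and put $L=\ell-1$.

A query $x$ lies in *gap* $p$ if exactly $p-1$ training covariates are smaller. The learner predicts the positive number
$$L+3+H(p)+\epsilon_p\,x/3,$$
where $\epsilon_p\in\{\pm1\}$ will be chosen below and the height $H$ is
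$$H(p)=\begin{cases}(-1)^p\min\{p,\,2L+1-p\},&p\le2L,\\ -L-1,&p>2L.\end{cases}$$

Number the $N$ points in increasing order. When points $i<k$ are omitted, they fall in gaps $i$ and $k-1$. Say that the one with the smaller prediction *loses*. If the two heights differ, they decide the comparison.

Neighbors $p,p+1$ share gap $p$, so $\epsilon_p$ decides their comparison. Choose it so that the even neighbor loses when $p\le L$, and the odd neighbor loses when $L<p\le2L$. Put $\epsilon_p=-1$ for $p>2L$. Then no point $i\le2L+1$ loses to a point $k>2L+1$.

We claim that each of the first $\min\{N,2L+1\}$ points loses at most $L$ times. This is clear if $L=0$. The comparison of ranks $i$ and $k$ does not depend on $N$, so it suffices to count for $N=2L+1$ and $L\ge1$.

Let $R(p)$ and $R'(p)$ count the higher gaps to the right and to the left of gap $p$. Strictly between $p$ and $2L+1-p$ lie $2(L-|H(p)|)$ gaps, half of each parity. If $p$ is even, the gaps higher than $p$ are exactly the even ones among these. If $p$ is odd, the gaps lower than $p$ are exactly the odd ones among these. Hence $(R(p),R'(p))$ is as follows.

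| | $p\le L$ | $p>L$ |
|---|---|---|
| $p$ even | $(L-p,\ 0)$ | $(0,\ p-L-1)$ |
| $p$ odd | $(L,\ p-1)$ | $(2L-p,\ L)$ |

Point $i$ loses to $R(i)+R'(i-1)$ non-neighbors, where $R(2L+1)=R'(0)=0$. This number is

- $L-2$, for even $i\le L$ and for odd $i$ with $L+2\le i\le2L$;
- $L-1$, for $i=L+1$ and $i=2L+1$;
- $L$, otherwise.

The neighbor rule adds two, one and zero losses in the respective cases. Every total is $L$, which proves the claim.

A test point with at most $L$ losses has at most $\ell-1$ nonpositive lower candidate endpoints, so its response $0$ is missed. The rank of the test point is uniform, and part 1 follows.

All comparisons are almost surely strict. On the same event, (5.2) and (5.3) therefore hold with each $\rho_k$ slightly above the residual of point $k$. Theorem 3.1 and Lemma 5.2 give part 2. $\square$

*Proof of Theorem 3.4, part 3.* By the hypothesis, there is a rational $\pi=s/q\in(0,1)$ with
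$$1-(1-\pi)^{m-1}<a,\qquad 1-(1-\pi)^m>\alpha .$$
Give each block an independent uniform type $v\in[M]$. Its rows have covariates $(v,z)$ for all $z\in[q]^M$, and zero responses. Type $v'$ *triggers* $z$ if $z_{v'}\le s$. The learner predicts one if the type of some training block triggers $z$, and zero otherwise.

Suppose the training types are distinct. Each leave-one-out fit predicts one on a fraction $1-(1-\pi)^{m-1}$ of the rows, so (5.2) holds with $\rho_k=1/2$. A fraction $1-(1-\pi)^m$ of the test rows is triggered by some training block. On each such row, all but at most one of the $m$ fits predict one. Since $\ell\ge2$, (5.3) holds.

The types are distinct with probability tending to one as $M\to\infty$. Apply Theorem 3.1 and Lemma 5.2. $\square$

## 6 Extension to ordinary cross-validation

The threshold persists without any differences between environments. Let all rows be i.i.d., and let the $m$ training blocks be folds of size $n$. In CV+ [2], each training row $w$ of fold $k$ gives a candidate $\widehat f_{-k}(x)\pm e_{\widehat f_{-k}}(w)$. The interval uses the $\ell'$th smallest lower endpoint and the $\ell'$th largest upper endpoint, where $\ell'=\lfloor b(mn+1)\rfloor$.

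Let $\Gamma^{\rm cv}_{m,d}$ be the supremum, over $n$ and all laws on $\mathbb R^d\times\mathbb R$, of the probability that least-squares CV+ misses one new response.

**Theorem 6.1 (Threshold in the number of folds).** *Fix $b\in(0,1/2)$. For all $m\ge2$ and $d\ge1$,*
$$\Gamma^{\rm cv}_{m,d}\le b+\frac1N+4\left(\frac{d^2}{m-1}\right)^{1/8}.$$
*If $m\to\infty$ and $d/\sqrt m\to\infty$, then $\Gamma^{\rm cv}_{m,d}\to2b$.*

*Proof.* For the upper bound we may assume $\ell'\ge1$. Complete the test row to an additional fold, and use the order of Lemma 4.2. Let $G$ count the rows missed by CV+ trained on the other $m$ folds.

A missed row lies in at most $\ell'-1$ candidates. If $h$ missed rows lie above it in the order, it is discordant with at least $h-(n-1)-(\ell'-1)$ of them. Summing over $h$ gives $(G-n-\ell')_+^2\le N^2n^2\chi$. Since $\ell'\le bNn$,
$$\frac{\mathbb EG}{Nn}\le b+\frac1N+2\eta^{1/4}.$$
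The left side is the miscoverage, and $D=2d$ gives the stated bound.

For the limit, [2, Theorem 4(b)] gives $\Gamma^{\rm cv}_{m,d}\le2b+1/N$. Fix $0<g<2b$ and $\gamma>0$ with $g/2+\gamma<b$. Draw each row from the following mixture, where $e_1,\dots,e_d$ are the standard basis vectors:

- with probability $g$, a probe $(\varepsilon Ue_d,1)$, with $U$ uniform on $[0,1]$;
- with probability $\gamma/d$, the row $(e_1,1)$;
- for each $r<d$, with probability $\gamma/d$, a link $(e_r\pm e_{r+1},0)$ with a fair sign;
- otherwise, the row $(0,0)$.

Let $O_{rk}$ be the sum of the signs of link $r$ over the training folds other than $k$. At $\varepsilon=0$, the normal matrix of $\widehat f_{-k}$ is tridiagonal with off-diagonal entries $O_{rk}$. With probability tending to one as $n\to\infty$, it is positive definite and the right-hand side is a positive multiple of $e_1$. By Cramer's rule, the last coefficient $\theta_k$ of this fit then has sign
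$$s_k=(-1)^{d-1}\prod_{r<d}\operatorname{sgn}O_{rk}.$$

As $n\to\infty$, the normalized sign sums for the individual folds and links converge jointly to independent standard normals. Thus all $s_k$ are nonzero with probability tending to one, and for $k\ne l$,
$$\mathbb E\,s_ks_l\longrightarrow\Big(1-\frac2\pi\arccos\frac{m-2}{m-1}\Big)^{d-1}\le\exp\Big(-\frac{d-1}{2\sqrt m}\Big).$$
Here we used $\arccos(1-x)\ge\sqrt{2x}$. The average $\bar s$ of the $s_k$ therefore tends to zero in probability, as $n\to\infty$ and then $m\to\infty$.

For fixed $n$, let $\varepsilon\downarrow0$. By continuity the nonzero signs are preserved, and a probe has positive residual $1-\varepsilon U\theta_k$ under fit $k$. A test probe with value $U$ lies above the candidate of every zero row. It also lies above the candidate of every probe $U'$ in fold $k$ with $s_k(U'-U)>0$. By the law of large numbers within each fold, the remaining rows form a fraction at most
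$$\gamma+g\Big(U\frac{1+\bar s}2+(1-U)\frac{1-\bar s}2\Big)+o_P(1)\le\gamma+\frac g2(1+|\bar s|)+o_P(1).$$
This is below $b$ by a fixed margin with probability tending to one, and the test probe is then missed. Taking $\varepsilon\downarrow0$, $n\to\infty$ and $m\to\infty$ in that order gives $\liminf\Gamma^{\rm cv}_{m,d}\ge g$. $\square$

## 7 Meaning, related work, and boundaries

### 7.1 What the threshold explains

Deleting one observation changes the normal matrix by rank one. Deleting an environment can change it in all $d$ directions, which lets a prediction oscillate about $d$ times as a function of one environment-level sum. That sum has about $\sqrt m$ likely values. Once $d$ is much larger, deleting an environment can change the predictions arbitrarily on most rows. More rows per environment only make least squares compute this function more accurately.

The bound (4.2) also separates independence from exchangeability. A learner that adds up arbitrary per-environment predictions has comparison degree at most two. The extremal learners of [6] are of this kind. They attain the full frontier on a permuted list of environments, yet on i.i.d. environments their failure probability is at most $b+o(1)$ for every $a<\alpha$.

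### 7.2 Relation to prior work

**Multi-environment inference.** The coverage target and the minmax rule are due to Duchi et al. [5]. The exact frontier, and the idea of counting coordinate–environment incidences, come from [6]. Lemma 4.3 adapts that count to an approximate global ranking. Lemma 5.1 plays the role of the additive realization in [6], but allows independent environments and a prescribed learner.

**Sharpness of the factor two.** The tournament argument and asymptotic i.i.d. sharpness are due to Barber et al. [2], following an exchangeable example of Vovk [12]. Using a parity or modular sum to make a symmetric learner unstable is an idea from [2] and from Bian and Barber [3]. Both papers also report simulations in which least squares is unstable near interpolation. Our examples instead have many more rows than features. Gasparin [7] treats the factor two through p\*-values and removes it by randomizing the rank, whereas the rules studied here are deterministic.

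**Stability.** Near-nominal coverage under stability is proved in [2, 6] and by Amann, Leeb and Steinberger [1]. Those results assume that predictions change little, and use inflated intervals or regularity of the response distribution. The bound (3.1) depends only on the dimension. Its analytic input is (4.1), the asymptotic form of a conjecture of Gotsman and Linial [8], which was advanced by Kane [9] and proved in [11]. The use of the $\sqrt m$ central values of a sum in Section 5.3 follows the symmetric example behind that conjecture.

**Representation results.** Encoding a set by a scalar sum is familiar from Zaheer et al. [13]. Chen et al. [4] show that the rises and falls of the least-squares risk across dimensions can be prescribed. We are not aware of earlier work that simulates arbitrary symmetric learners by least squares, or that proves Theorems 3.3, 3.4 or 6.1.

### 7.3 Scope and open directions

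The lower bounds are worst-case statements. In Lemma 5.1, a small fraction of high-leverage rows carries most of the covariance, and the required block size is not quantified. In Theorem 6.1, the misses are small relative to the interval length. Universality concerns weak convergence of held-out profiles, so a method that inspects leverage or uses an unbounded loss can still distinguish least squares from the simulated learner.

The exponent in (3.1) has not been optimized, and the bound is not numerically useful for small $m$. We do not determine the limit in the window $d\asymp\sqrt m$, or the exact two-level worst case for fixed $m$ under independence. We also do not show that least squares attains the factor two when each block has a single row.

## 8 Conclusion

Across environments, least squares can imitate every symmetric learner, even in a correctly specified hierarchical linear model. For multi-environment jackknife+, its worst case is governed by $d/\sqrt m$. When this ratio vanishes, the factor two disappears and an arbitrarily small fixed inner correction suffices. When it diverges, least squares needs the whole budget $a/\alpha+2b/\delta\le1$.

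## Appendix A. The sensitivity bound

Inequality (4.1) is the theorem of [11]. Because that source is a recent preprint, we record a proof. No originality is claimed for the statement or the argument.

Let $\mathsf S$ be the left side of (4.1). We may assume $D\le\sqrt r$, since $\mathsf S\le r$. After subtracting a small positive constant, we may also assume that $P$ never vanishes on the cube.

In $\ell^2(\{\pm1\}^r)$, let $V_k$ consist of the functions $\sqrt{|P|}\,q$ with $\deg q\le k$. Let $\Pi_k$ be the orthogonal projection onto $V_k\ominus V_{k-1}$, which has rank $\binom rk$. Put $B=\sum_k(k-r/2)\Pi_k$. Let $W_h$ be $2^{-r}$ times the sum of $B_{\omega\tau}^2$ over ordered pairs at Hamming distance $h$. Then $\sum_hW_h=2^{-r}\operatorname{tr}B^2=r/4$.

Multiplication by $\omega_j$ is a symmetric involution $M_j$ that maps $V_k$ into $V_{k+1}$. It is therefore block tridiagonal. The two unitary matrices $e^{\pm i\pi B/2}M_je^{\mp i\pi B/2}$ then differ by $2i[B,M_j]$, so $\|[B,M_j]\|\le1$.

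The entries of this commutator are $(\tau_j-\omega_j)B_{\omega\tau}$. Hence $|B_{\omega\tau}|\le1/2$ off the diagonal. Summing squared Hilbert–Schmidt norms over $j$ gives $\sum_hhW_h\le r/4$. It follows that $\sum_{h\ge2}W_h\le W_0$, and so $W_1\ge r/4-2W_0$.

Let $J$ be multiplication by $\operatorname{sgn}P(\omega)\prod_j\omega_j$, and put $E=2^{-r}\|BJ+JB\|_{\rm HS}^2$. Let $W_1'$ be the part of $W_1$ from edges on which $P$ changes sign. The multiplier of $J$ agrees at the two ends of such an edge, so $W_0+W_1'\le E/4$. The entry bound gives $W_1-W_1'\le(r-\mathsf S)/4$. Therefore
$$\mathsf S\le8W_0+4W_1'\le2E .$$

The numbers $2^{-r}\|\Pi_kJ\Pi_l\|_{\rm HS}^2$ form the law of a pair $(K,K')$ with $\operatorname{Bin}(r,1/2)$ marginals, and $E=\mathbb E(K+K'-r)^2$. Polynomials of degree below $r$ are orthogonal to $\prod_j\omega_j$, so $K+K'\ge r-D$ almost surely.

Apply the inequality $(x-y)^2\le2(x|x|-y|y|)$, valid for $x\ge y$, to $x=K-r/2+D$ and $y=r/2-K'$. The centered binomial law is symmetric, so
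$$E+D^2\le\mathbb E\int_{-D}^{D}2\,|K-r/2+z|\,dz\le2D\sqrt r+2D^2 .$$
Thus $\mathsf S\le4D\sqrt r+2D^2\le8D\sqrt r$. $\square$
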